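# The Horizon of an $N$ Time-Slice Dynamic Chain Event Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The vertices of an $N$ Time-Slice Dynamic Chain Event Graph ($N$T-DCEG) are defined by comparing infinite coloured trees. Collazo and Smith proved that $N-\eta$ time-slices of these trees suffice, where $\eta=0$ if there is time-invariant information and $\eta=1$ otherwise. Their theorem requires matched events to have identical labels. We remove this requirement and determine the worst-case number of time-slices needed, for every time-slice tree and every declaration of which labels are synonyms. Suppose that a time-slice has $q\ge2$ non-terminating outcomes. The answer is exactly $N-\eta$ if no two outcomes are interchangeable, and exactly $2(N-\eta)-1$ if $q=2$ and the two outcomes are interchangeable. In every other case it is $q^{N-(2+o(1))\sqrt{N\log_q2}}$. In the first case, which includes the original setting, we also describe the positions explicitly and construct the graph in linear time from $N$ time-slices instead of $2N-\eta$.

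## 1 Introduction

A Chain Event Graph (CEG) [1] summarises a coloured event tree by merging situations whose futures are the same. A Dynamic Chain Event Graph (DCEG) [2] does this for an infinite tree. Collazo and Smith [3, 4] introduced the $N$T-DCEG to model time-homogeneous processes that remember their last $N-1$ time-slices. To build or interrogate such a graph, one needs to know how far into the future two situations must be compared. We call this distance the *horizon*. This paper has three objectives:

1. To extend the decomposition theorem of [3] to models in which differently labelled events may be matched.
2. To determine the worst-case horizon for every time-slice tree.
3. To strengthen that theorem, in its own setting, to an explicit description of the positions and a linear-time construction.

Let $\mathbb C$ be an $N$T-DCEG and let $\mathbb C_t$ be the CEG of the same process stopped after time-slice $t$. Theorem 5 of [3] shows that, with $h=N-\eta$,

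$$
\mathbb C_t=\mathbb D_I\oplus\mathbb G_1\oplus\mathbb D_R^{N-1,\,t-h}\oplus\mathbb D_L^t,\qquad t\ge N-1+h. \tag{1}
$$

Here $\oplus$ denotes union of graphs. The graph $\mathbb D_I\oplus\mathbb G_1$ is the initial part of $\mathbb C$. The graph $\mathbb D_R^{N-1,t-h}$ consists of linked copies of the repeating part of $\mathbb C$, one for each of the time-slices $N-1,\dots,t-h$. Only in $\mathbb D_L^t$, which covers the last $h$ time-slices, are further vertices merged. So (1) says that $\mathbb C_t$ and $\mathbb C$ have the same positions in each time-slice up to $t-h$. The construction algorithm of [3] and its method for reading conditional independences both rest on this fact.

In [3] a stage may match different labels that have the same meaning, but a position requires identical labels. Positions based on coloured subtrees, in which equivalent events may be identified, also occur in the literature; see [2] and the discussion by Shenvi and Smith [5, Section 2]. The following example shows how they arise.

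**Example 1.** Each week a firm orders from one of two suppliers, $0$ and $1$. Its default is supplier $0$, unless both of the last two orders went to supplier $1$, in which case the default is $1$. It follows the default with probability $p_1$ if both of the last two orders went to supplier $0$, and with probability $p_0$ otherwise. An analyst interested in departures from the default will match the event $0$ after history $01$ with the event $1$ after history $11$. The theorem of [3] does not cover the resulting graph.

Related questions have been studied for automata and networks. With identical labels, the model is a definite automaton in the sense of Perles, Rabin and Shamir [6] for each type of unit. Once labels may be exchanged, the horizon is the number of rounds of partition refinement on an edge-coloured de Bruijn graph. The general bound of Moore [7] and Norris [8] is then $q^{N-1}-1$ when $\eta=1$. On unrestricted graphs, bounds linear in the number of vertices are tight [9, 10]. For symmetric port-labelled networks, logarithmic diameter forces polylogarithmic depth [11, 12], but those results do not apply to directed de Bruijn graphs. We know of no earlier determination of the depth in our setting. The contrast we find between two and three outcomes resembles the one for automorphism groups of one-sided shifts [13, 14], although we use no result from that theory.

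Section 2 sets out the model. Section 3 relates the horizon to (1) and states the main theorem. Section 4 gives the explicit construction, and Section 5 discusses what remains open. The longer proofs are in the appendices.

## 2 Describing a Process with Interchangeable Events

### 2.1 An Event Tree and its Symmetries

We use the event trees of [3]. A finite tree $\mathcal T_{-1}$ records time-invariant information, and its leaves are the *types* of unit. Put $\eta=1$ if there is a single type, as when $\mathcal T_{-1}$ is empty, and $\eta=0$ otherwise.

A finite tree $\mathcal T$ describes one time-slice. Each of its leaves is either terminating or continuing. We call the continuing leaves *outcomes*, write $\Sigma$ for their set, and assume $q=|\Sigma|\ge2$. The infinite event tree is formed by attaching a copy of $\mathcal T$ to each type, and then repeatedly to each continuing leaf. A non-leaf vertex is a *situation*. Its outgoing edges form its *floret* and carry distinct labels.

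**Definition 1.** Fix an equivalence relation on the edge labels, and call equivalent labels **synonyms**. A **symmetry** of $\mathcal T$ is an automorphism of the rooted tree that preserves terminating leaves and takes every edge to one with a synonymous label. Two distinct outcomes are **interchangeable** if a symmetry takes one to the other. The tree $\mathcal T$ is **rigid** if no two outcomes are interchangeable.

A tree that is not rigid has a symmetry $\iota$ of order two that moves some outcome. Indeed, let a symmetry $\phi$ take $a$ to $b\ne a$. It fixes the last common vertex of the paths to $a$ and $b$, and maps the branch containing $a$ onto the branch containing $b$. Let $\iota$ be $\phi$ on the first branch, $\phi^{-1}$ on the second and the identity elsewhere.

### 2.2 A Staged Tree and its Positions

Throughout, $m=N-1\ge1$. A *word of length $j$* is a type followed by $j$ outcomes. A *state* is a word of length $m$. If $y$ has positive length, $y'$ is obtained by deleting its oldest outcome and keeping its type. Prefixes and suffixes also keep the type.

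**Definition 2.** A **staging** is a colouring of the edges of the infinite event tree such that:

1. the edges of a floret have distinct colours;
2. the colour sets of two florets are either disjoint or equal, in which case the two situations are in the same **stage**; and
3. edges of the same colour have synonymous labels.

It is **time-homogeneous** if, from time-slice $m$ on, the colouring of each copy of $\mathcal T$ is a function $\gamma(y)$ of the state $y$ formed by the type and the last $m$ outcomes.

All isomorphisms below preserve roots, edge colours, time-slice boundaries and terminating leaves. By the first condition, there is at most one isomorphism between two subtrees.

**Definition 3.** Two situations are in the same **position** if the subtrees rooted at them are isomorphic. The **$N$T-DCEG** $\mathbb C$ of a time-homogeneous staging merges situations in the same position whenever they lie in the same time-slice or both lie in time-slices numbered at least $m$. The **CEG** $\mathbb C_t$ merges situations of the same time-slice whose subtrees, cut after time-slice $t$, are isomorphic. Leaves are then collected into sinks as in [3].

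Every $N$T-DCEG of [3] is obtained by taking synonymy to be equality, so that $\mathcal T$ is rigid. To see this, recolour each edge by its label together with the coloured and labelled floret containing it. The positions do not change.

## 3 The Horizon of an $N$T-DCEG

**Definition 4.** For states $y$ and $z$, write $y\sim_hz$ if the trees formed by their next $h$ time-slices are isomorphic. The relation $\sim_0$ holds for all pairs. A pair **splits at $h$** if $y\sim_{h-1}z$ but $y\not\sim_hz$. The **horizon** $H$ is the largest $h$ at which a pair of states splits, or $0$ if no pair ever splits.

The relations $\sim_h$ are nested partitions of a finite set, so $H$ is finite. Since isomorphisms are unique, those for different values of $h$ are compatible. Hence $y\sim_Hz$ if and only if the infinite futures of $y$ and $z$ are isomorphic. The next theorem shows that $H$ is, to within one time-slice, the best constant in (1).

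**Theorem 1.** *The decomposition (1) holds with $h=H$. It fails for every $h$ with $0\le h\le H-2$.*

*Proof.* Let $t\ge m+H$, and take two situations in the same time-slice, numbered at most $t-H$. They are merged in $\mathbb C_t$ exactly when their subtrees up to the end of time-slice $t-H$ are isomorphic and matched continuing leaves have $\sim_H$-equivalent states. By the preceding paragraph, this says that their infinite subtrees are isomorphic.

Now let $h\le H-2$ and $t=m+h$. Two states that split at $H$ both occur at the start of time-slice $m=t-h$. Only $h+1\le H-1$ time-slices of their futures appear in $\mathbb C_t$. So they are merged in $\mathbb C_t$ but not in $\mathbb C$. ∎

Fix $\mathcal T_{-1}$, $\mathcal T$ and the synonyms. Let $H^*(N)$ be the largest horizon of any time-homogeneous staging. Our main result is the following.

**Theorem 2.** *Let $N\ge2$.*

1. *If $\mathcal T$ is rigid, then $H^*(N)=N-\eta$.*
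2. *If $\mathcal T$ is not rigid and $q=2$, then $H^*(N)=2(N-\eta)-1$.*
3. *If $\mathcal T$ is not rigid and $q\ge3$, then*
$$
\log_qH^*(N)=N-2\sqrt{N\log_q2}+O\big(N^{1/3}\log^3N\big).
$$
*Moreover, $H^*(N)=O\big(N^2q^{\,N-2\sqrt{N\log_q2}}\big)$. The implied constants depend only on $q$.*

*Proof.* See Appendices A, B and C. ∎

Theorem 1 and the upper bound in Part 1 recover (1) with $h=N-\eta$, now for every rigid tree. Part 2 shows that a linear horizon survives when there are only two outcomes. Part 3 shows that, with three outcomes, a single interchangeable pair can make the horizon exponential in $N$. Even so, the horizon is always below Moore's bound by a factor $q^{(2+o(1))\sqrt{N\log_q2}}$, and the constant $2$ is best possible.

All of the lower bounds use one family of stagings.

**Definition 5.** Let $\iota$ be a symmetry whose square is the identity. Let $\gamma_0$ and $\gamma_1$ be injective colourings of the edges of $\mathcal T$ with no colour in common. Given functions $g$ and $f$ from states to $\{0,1\}$, the **switch model** has $\gamma(y)=\gamma_{g(y)}\circ\iota^{f(y)}$. Each edge before time-slice $m$ has a new colour of its own. A **command** $b\in\Sigma$ moves the state $y$ to $y'\,\iota^{f(y)}(b)$.

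The command $b$ follows the path whose colours are those of the path to $b$ under $\gamma_{g(y)}$. Therefore $y\sim_hz$ if and only if no sequence of fewer than $h$ commands leads $y$ and $z$ to states with different values of $g$. If some sequence separates them in this way, and the shortest one has length $s$, then $H\ge s+1$.

**Example 1 (continued).** Declare the two suppliers to be synonyms. This gives a switch model with $N=3$, in which $g$ indicates the state $00$ and $f$ indicates the state $11$. The partitions $\sim_1$, $\sim_2$ and $\sim_3$ are

$$
\{00\},\{10,01,11\};\qquad \{00\},\{10\},\{01,11\};\qquad \{00\},\{10\},\{01\},\{11\}.
$$

So $H=3$. If the firm uses its last $N-1$ orders in the same way, Appendix B shows that $H=2N-3$. By Theorem 1, the value $h=N-1$ then fails in (1) for every $N\ge4$.

## 4 Constructing an $N$T-DCEG from $N$ Time-Slices

Let $\mathcal{ST}_t$ be the staged tree cut after time-slice $t$. The model is specified by $\mathcal{ST}_{N-1}$. The algorithm of [3] first expands this to $\mathcal{ST}_{2N-\eta-1}$, which is larger by a factor of order $q^{N-\eta}$. General minimisation algorithms, and those for local automata, avoid the expansion but have an extra logarithmic factor in their worst-case bounds [15, 16]. When $\mathcal T$ is rigid neither cost is necessary.

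**Definition 6.** The **profile** $\beta(v)$ of a word $v$ of length $j\le m$ is the function that assigns to $w\in\Sigma^{m-j}$ the isomorphism class of $\gamma(vw)$. For a state $y$, let $y^{(i)}$ be the word obtained by deleting its $i$ oldest outcomes.

**Theorem 3.** *Let $\mathcal T$ be rigid. For all states $y,z$ and all $h\ge1$,*

$$
y\sim_hz\iff\beta(y^{(i)})=\beta(z^{(i)})\quad\text{for }0\le i\le\min(h-1,m). \tag{2}
$$

*The $N$T-DCEG can be constructed deterministically in time linear in the size of $\mathcal{ST}_{N-1}$, on a unit-cost random access machine with the colours numbered consecutively.*

*Proof.* See Appendix D. ∎

Equation (2) gives the horizon of each individual model. It also tells us which states are merged in the final part $\mathbb D_L^t$ of (1).

**Example 1 (continued).** If the suppliers are not synonyms, there are three colourings of a time-slice: $A$ at $00$, $B$ at $01$ and $10$, and $C$ at $11$. The profiles of length one are $\beta(0)=(A,B)$ and $\beta(1)=(B,C)$. They differ, so $01$ and $10$ split at $2$, and $H=2$.

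## 5 Conclusions

The worst-case horizon of an $N$T-DCEG falls into one of three regimes, according to the number of outcomes and whether any two are interchangeable. For a rigid tree, the graph can be read from the elicited time-slices in linear time. With two interchangeable outcomes, unrolling still works after the look-ahead is roughly doubled. In the remaining case no look-ahead polynomial in $N$ is valid for all models, so positions should be found by refinement on the states, as in [15].

Two questions remain. We have not determined the third-order term in Part 3 of Theorem 2, which lies between $-O(N^{1/3}\log^3N)$ and $O(\log N)$. We also do not know whether linear-time construction is possible for trees that are not rigid.

## Appendix A. Proof of Theorem 2, Part 1

*If $\mathcal T$ is rigid, then $H^*(N)=N-\eta$.*

An isomorphism from $\gamma(y)$ to $\gamma(z)$ is a symmetry of $\mathcal T$, so it fixes every outcome. Thus $y\sim_{h+1}z$ if and only if $\gamma(y)\cong\gamma(z)$ and $y'a\sim_hz'a$ for every $a\in\Sigma$.

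By induction, $y\sim_hz$ if and only if every sequence $w$ of $i<h$ outcomes leads $y$ and $z$ to states with isomorphic colourings. For $i\le m$ those states are $y^{(i)}w$ and $z^{(i)}w$. Larger values of $i$ give the same pairs of states as $i=m$. This proves (2), and so $H\le m+1$. With a single type the condition for $i=m$ always holds, and so $H\le m$.

For the lower bound, name two outcomes $0$ and $1$, and take a switch model with $f=0$. Let $g=1$ only at the state $0^m$ of the first type. By (2), the states $1^m$ and $1^{m-1}0$ of that type split at $m$. If there is a second type, the states $1^m$ of the first and second types split at $m+1$. ∎

## Appendix B. Proof of Theorem 2, Part 2

*If $\mathcal T$ is not rigid and $q=2$, then $H^*(N)=2(N-\eta)-1$.*

### B.1 A chain of splits

This subsection holds for every $q$ and is used again in Appendix C.

For a state $y$ and an outcome $a$, let $\lambda(ya)$ consist of the isomorphism class of $\gamma(y)$ and the sequence of colours on its path to $a$. We extend $\sim_h$ to pairs of words of any equal length $j\le m+1$ as follows.

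- If $j=m+1$, then $y\sim_hz$ means that $\lambda(y)=\lambda(z)$ and $y'\sim_hz'$.
- If $j\le m$, then $y\sim_0z$ always holds, and $y\sim_{h+1}z$ means that some permutation $\sigma$ of $\Sigma$ satisfies $ya\sim_hz\sigma(a)$ for all $a$.

On states this agrees with Definition 4, because a colour sequence identifies a leaf. By induction these are equivalence relations, and $\sim_{h+1}$ refines $\sim_h$. For words of positive length we also have

$$
y\sim_hz\ \Longrightarrow\ y'\sim_hz'. \tag{3}
$$

For length $m+1$ this is part of the definition. For other lengths it follows by induction on $h$, since $ya\sim_hz\sigma(a)$ implies $y'a\sim_hz'\sigma(a)$.

We use the term *splits at $h$* for words as for states. A split of $(y,z)$ at $h$ is *minimal* if the words have positive length and $y'\sim_hz'$.

Put $K=H-1+\eta$. The upper bounds are trivial if $K<1$, so assume $K\ge1$. Choose a pair of states that splits at $H$, and discard every type except the one or two occurring in this pair. The relations between the remaining words are unaffected. All remaining words of length $0$ are $\sim_K$-equivalent: this is trivial if $\eta=1$ and follows from (3) if $\eta=0$.

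**Lemma 1.** *There are pairs $(y_h,z_h)$ of lengths $j_h\in[1,m]$, for $1\le h\le K$, and outcomes $a_h,b_h$, for $2\le h\le K$, with the following properties.*

1. *The pair $(y_h,z_h)$ is a minimal split at $h$.*
2. *The words $y_{h-1}$ and $z_{h-1}$ are suffixes of $y_ha_h$ and $z_hb_h$. In particular, $j_{h-1}\le j_h+1$.*
3. *Call step $h$ a **fork** if $j_{h-1}\le j_h$. At a fork there are outcomes $a^*$ and $b^*$ such that $(y_h'a_h,\,y_h'a^*)$ and $(z_h'b_h,\,z_h'b^*)$ both split at $h-1$.*

*Proof.* Suppose that a pair $(y,z)$ of length at most $m$ splits at $h\ge2$. Some $\sigma$ satisfies $ya\sim_{h-2}z\sigma(a)$ for all $a$. Since $y\not\sim_hz$, one of these extended pairs splits at $h-1$. In particular, whichever value $\eta$ takes, some pair splits at $K$.

Next suppose that a pair splits at $h\le K$, and take its shortest pair of suffixes that are not $\sim_h$-equivalent. Their length is positive, and by (3) they form a minimal split at $h$. Their length is at most $m$, because a splitting pair of length $m+1$ has equal values of $\lambda$ and so cannot be minimal.

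Alternating these two operations gives the first two properties.

At a fork, (3) gives $y_h'a_h\sim_{h-2}z_h'b_h$ and $y_h'a_h\not\sim_{h-1}z_h'b_h$. By minimality $y_h'\sim_hz_h'$, so some $a^*$ satisfies $y_h'a^*\sim_{h-1}z_h'b_h$. Then $(y_h'a_h,y_h'a^*)$ splits at $h-1$. The argument for $b^*$ is symmetric. ∎

### B.2 The upper bound

Let $\Sigma=\{0,1\}$. For $1\le h\le K$, let $\mu_h$ be the least length at which $\sim_h$ has more than one class. Then $1\le\mu_h\le j_h$.

For $h\ge0$, let $\nu_h$ be the least $j\in[1,m]$ such that $v0\not\sim_hv1$ for every word $v$ of length $j-1$. Put $\nu_h=m+1$ if there is no such $j$. By (3), every $j\in[\nu_h,m]$ has this property. Both $\mu_h$ and $\nu_h$ are non-increasing in $h$.

For $1\le h<K$ we claim that

$$
\mu_{h+1}=\mu_h\ \Longrightarrow\ \nu_h\le\mu_h. \tag{4}
$$

Under the hypothesis, all words $v$ of length $\mu_h-1$ are $\sim_{h+1}$-equivalent. So the unordered pair of $\sim_h$-classes of $v0$ and $v1$ does not depend on $v$. These two classes must differ, since otherwise there would be only one class at length $\mu_h$. This proves (4).

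Put $\Psi_h=\max(j_h,\nu_{h-1})$, and let $1\le h<K$. If step $h+1$ is not a fork, then $j_{h+1}=j_h-1$. If it is a fork, Lemma 1 gives words $v0\sim_{h-1}v1$ of length $j_{h+1}$, so $j_{h+1}<\nu_{h-1}$. In both cases $j_{h+1}<\Psi_h$, and hence $\Psi_{h+1}\le\Psi_h$.

If also $\mu_{h+1}=\mu_h$, then (4) gives $\nu_h\le\mu_{h+1}\le j_{h+1}$, so $\Psi_{h+1}=j_{h+1}<\Psi_h$. Therefore $\mu_h+\Psi_h$ decreases strictly with $h$.

Initially $\mu_1+\Psi_1\le2m+1$. At the end $\mu_K+\Psi_K\ge2+\eta$. For $\eta=0$ this is immediate. For $\eta=1$, either $j_K\ge2$, or the two words of length one split at $K$ and so $\nu_{K-1}\ge2$. It follows that $K\le2m-\eta$, that is,

$$
H\le2m+1-2\eta=2(N-\eta)-1.
$$

### B.3 The lower bound

Take a switch model in which $\iota$ exchanges $0$ and $1$. For every type, let $g$ indicate $0^m$. For the first type let $f$ indicate $1^m$, and for any other type let $f=0$.

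Suppose that $\eta=1$. If $m=1$, then $H\ge1$ because $g$ is not constant. If $m\ge2$, start from $0^{m-1}1$ and $0^{m-2}11$. The functions $g$ and $f$ depend only on the final run of equal outcomes. If a command $0$ occurs among the first $m-2$ commands, the two final runs become equal and the states are never separated.

A separating sequence must therefore begin with $1^{m-2}$, which leads to $01^{m-1}$ and $1^m$. At least $m$ more commands are needed for either state to reach $0^m$. The commands $0^m$ take the first state to $0^m$ and leave the second at $1^m$. The shortest separating sequence thus has length $2m-2$, and $H\ge2m-1$.

Suppose that $\eta=0$, and start from the states $0^m$ of the first two types. They receive the same outcomes until they reach $1^m$, which takes at least $m$ commands. At least $m$ more are then needed to reach $0^m$. The sequence $1^m0^m$ separates them, so $H\ge2m+1$. ∎

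## Appendix C. Proof of Theorem 2, Part 3

Put $\theta=\log_q2$. Since $m=N-1$, it suffices to prove the following for large $m$.

*If $\mathcal T$ is not rigid and $q\ge3$, then*

$$
q^{\,m-2\sqrt{\theta m}-O(m^{1/3}\log^3m)}\le H^*(N)\le O\big(m^2q^{\,m-2\sqrt{\theta m}}\big).
$$

### C.1 The upper bound

We use the chain of Lemma 1. There are few short words, so they can split only a few times. A chain that stays among long words must fork often, and we show that this forces its classes to be large.

At most two types remain, so there are at most $2q^j$ words of length $j$. Put $D=\lceil2\sqrt m\rceil$ and $J=m-D$. Call a time $h$ *special* if either

- (a) some pair of length at most $J$ splits at $h$; or
- (b) for some $d\in[1,D]$, a pair of length $m+1-d$ splits at $h$, and the $\sim_h$-classes of both its words have at least $2^{\lfloor J/d\rfloor}$ members.

**Lemma 2.** *There are $O\big(Dq^{\,m-2\sqrt{\theta m}}\big)$ special times.*

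*Proof.* Each time a split occurs at length $j$, the number of classes at that length increases. So (a) holds at most $\sum_{j\le J}2q^j\le4q^J\le4q^{m-2\sqrt{\theta m}}$ times.

Fix a length $j$ and a size $s$. Consider the sets of at least $s$ words of length $j$ that are $\sim_h$-classes for some $h$. Ordered by inclusion, they form a rooted tree, possibly empty. Its leaves are disjoint, so there are at most $2q^j/s$ of them. A time at which a class breaks into parts, two of which have size at least $s$, gives a vertex with at least two children. Different times give different vertices. So there are at most $2q^j/s$ such times.

For a given $d$, the number of times satisfying (b) is therefore at most

$$
4q^{\,m+1-d-\theta J/d}\le4q^{\,m+1-2\sqrt{\theta J}}\le4q^{\,m+7-2\sqrt{\theta m}}.
$$

The last step uses $\sqrt m-\sqrt J\le D/\sqrt m\le3$. Summing over $d$ proves the lemma. ∎

**Lemma 3.** *Every integer interval $I=[h_0,h_0+Dm]$ contained in $[1,K]$ contains a special time.*

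*Proof.* Assume that no time in $I$ satisfies (a). Then $J<j_u\le m$ for all $u\in I$.

Start at $h=h_0$. While some $u\in(h,h+m]$ has $j_u<j_h$, replace $h$ by $u$. This happens at most $D-1$ times. We end with $[h,h+m]\subseteq I$ and $j_u\ge j_h$ throughout $[h,h+m]$.

Write $j=j_h=m+1-d$. On $[h,h+m]$ the lengths lie in an interval of $d$ integers, and a step that is not a fork increases the length by one. So any $d$ consecutive steps among $h+1,\dots,h+m$ include a fork.

For $0\le p\le j$, let $w_p$ be the prefix of $y_h$ of length $p$, and let $E_p$ be its $\sim_{h+j-p}$-class. By the recursive definition of $\sim$, each member of $E_{p-1}$ has as many one-outcome extensions in $E_p$ as $w_{p-1}$ has. Distinct words have distinct extensions. Hence $|E_p|\ge|E_{p-1}|$, and $|E_p|\ge2|E_{p-1}|$ if $w_{p-1}$ has two extensions in $E_p$.

The $p$th outcome of $y_h$ is $a_u$, where $u=h+j-p+1$. Suppose that $p\le J$ and that step $u$ is a fork. Since $p<j_u$, the word $w_p=w_{p-1}a_u$ is a suffix of $y_u'a_u$. Lemma 1 and (3) give

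$$
w_p\sim_{u-2}w_{p-1}a^*\quad\text{for some }a^*\ne a_u.
$$

The time $u-1=h+j-p$ lies in $I$ and does not satisfy (a). So these two words are also $\sim_{u-1}$-equivalent, and both belong to $E_p$.

The values $p=1,\dots,J$ correspond to $J$ consecutive steps, of which at least $\lfloor J/d\rfloor$ are forks. Thus $E_j$, the $\sim_h$-class of $y_h$, has at least $2^{\lfloor J/d\rfloor}$ members. The same argument applies to $z_h$. So $h$ satisfies (b). ∎

Lemmas 2 and 3 give

$$
H\le K+1=O\big(D^2m\,q^{\,m-2\sqrt{\theta m}}\big)=O\big(m^2q^{\,m-2\sqrt{\theta m}}\big).
$$

### C.2 The lower bound

We build a switch model in which the difference between two interchangeable outcomes must be passed along a long list of contexts before it affects $g$. We select the sites at which it is passed by means of marker words, a standard device in symbolic dynamics [17]. Counting from a marker modulo a fixed period is similar to the mod-sampling of [18].

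**Signs and active sites.** Let $\iota$ be the symmetry of order two from Section 2.1. Call an outcome *signed* if $\iota$ moves it. In each orbit of size two, give one outcome the sign $+$ and the other the sign $-$. Since $q\ge3$, there are two distinct orbits $O_0$ and $O_1$. Let $\ell$ be the least integer with $(|O_0|/q)^\ell\le m^{-1/3}$, so that $\ell=O(\log m)$. Put

$$
\rho=\lceil m^{1/3}\ln^3m\rceil,\quad R=\lceil m^{2/3}\ln^3m\rceil,\quad r=\lceil\sqrt{\theta m}\,\rceil,
$$

$$
G=r+\rho,\quad n=m-G,\quad k=m/r+15\rho.
$$

For large $m$ we have $n\ge R+2\ell$.

Consider a sequence $(X_p)$ of outcomes, infinite to the left. We call its indices *sites*. Site $p$ is a *candidate* if $X_p$ is signed, $X_{p-1}\in O_1$, and the $\ell$ outcomes before that lie in $O_0$. It is an *anchor* if the same holds with $2\ell$ in place of $\ell$.

Cut the sequence just before each anchor. Cut each piece beginning at an anchor into *blocks* of $r$ sites, working from the left, so that only the last block of a piece may be shorter. Site $p$ is *active* if there is an anchor in $(p-R,p]$ and $p$ is the first candidate in its block. Whether $p$ is active depends only on the orbits of the preceding $R+2\ell$ outcomes and on whether $X_p$ is signed.

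**Contexts.** The *context* of site $p$ is the string $X_{p-n}\cdots X_{p-1}$, with the sign erased at every site that is active for some choice of the outcomes before site $p-n$. The orbit of each outcome is retained. Contexts have three properties.

- **(C1)** The erased sites are determined by the orbits in the string, and they include all of its active sites.
- **(C2)** Whether $p$ is active is determined by its context and by whether $X_p$ is signed.
- **(C3)** The context of $p+1$ is determined by the context of $p$ and by $X_p$.

The first two are immediate. For the third, note that moving the string one site to the right only enlarges the set of permitted earlier outcomes. So an erased site stays erased for as long as it remains in the string.

Define a directed graph $\Gamma$. Its vertices are the contexts that occur at active sites and have at most $k$ erased signs. There is an edge $\kappa\to\tilde\kappa$ if, in some sequence, these are the contexts of two consecutive active sites at distance at most $G$.

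**Lemma 4.** *Let the $X_p$, $p\in\mathbb Z$, be independent and uniform on $\Sigma$. With probability $1-o(1)$, any $G$ consecutive sites in $(-G,m]$ include an active site, and the context of every site in $(-G,m]$ has at most $k$ erased signs.*

*Proof.* A given site is a candidate with probability $\Theta(m^{-1/3})$ and an anchor with probability $\Theta(m^{-2/3})$. We first show that three statements hold in $[-2m,m]$ with probability $1-o(1)$.

(i) *Any $\rho$ consecutive sites include a candidate, and any $R$ consecutive sites include an anchor.* Sites spaced $2\ell+2$ apart give independent trials. So each interval fails with probability $\exp(-\Omega(\ln^2m))$, and there are $O(m)$ intervals.

(ii) *Any $R+2\ell$ consecutive sites include fewer than $s=12\rho$ candidates.* Two occurrences of the pattern $O_0^\ell O_1$ cannot overlap. So $s$ given sites are all candidates with probability at most $m^{-s/3}$. Each interval therefore fails with probability at most $\big(e(R+2\ell)m^{-1/3}/s\big)^s\le2^{-s}$.

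(iii) *There are at most $\rho$ anchors.* Their expected number is $O(m^{1/3})$, so this follows from Markov's inequality.

Assume (i)–(iii), and take $G$ consecutive sites in $(-G,m]$. One of the first $r$ sites begins a block. The first candidate from there on is fewer than $\rho$ sites further along. It is the first candidate in its own block, so it is active.

Now count the erased sites of a context. Its first $\ell+1$ sites contribute at most $\rho$. Among the rest of its first $R+2\ell$ sites, only actual candidates can be erased, and these contribute at most $12\rho$. Among the later sites, only active ones are erased, and there is at most one in each block. A block shorter than $r$ ends just before an anchor, so at most $n/r+\rho+2$ blocks meet the string. The total is at most $k$. ∎

The next lemma uses the depth-first search argument for long paths of Ben-Eliezer, Krivelevich and Sudakov [19].

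**Lemma 5.** *The graph $\Gamma$ has a directed path with $L\ge q^n2^{-k}/(20m)$ distinct vertices.*

*Proof.* Take the random sequence of Lemma 4. A given vertex is the context of a given site with probability at most $\varepsilon=2^kq^{-n}$.

Let $C_i$ be the context of the last active site in $(i-G,i]$, left undefined if there is none. It depends only on $X_{i-m+1},\dots,X_i$. So $C_0$ and $C_m$ are independent and identically distributed. Each takes any given vertex as its value with probability at most $G\varepsilon=o(1)$. By Lemma 4, with probability $1-o(1)$ the contexts of successive active sites form a walk in $\Gamma$ from $C_0$ to $C_m$.

Run a depth-first search through all of $\Gamma$. At each moment the vertices are divided into the finished set $A$, the stack $S$ and the unvisited set $B$. The stack is a directed path, and no edge goes from $A$ to $B$. Stop when $P(C_0\in A)$ first reaches $1/3$. It is then at most $1/3+o(1)$.

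Let $E$ be the event that some site in $(-G,m]$ has its context in $S$. Suppose that $P(E)<1/10$. Then $P(C_0\in S)<1/10$, so $P(C_m\in B)\ge1/2$ for large $m$. By independence, $P(C_0\in A,\ C_m\in B)\ge1/6$. Every walk from $A$ to $B$ meets $S$, so $P(E)\ge1/6-o(1)$. This is a contradiction. Hence $1/10\le P(E)\le2m|S|\varepsilon$. ∎

**The model.** Let $\kappa_1\to\dots\to\kappa_L$ be the path given by Lemma 5. Place the outcomes of a state $y$ at sites $1,\dots,m$. For every type, define $g$ and $f$ as follows.

- $g(y)=1$ if and only if site $m$ is active, has context $\kappa_L$ and has sign $-$.
- $f(y)=1$ if and only if, for some $i<L$, site $m+1$ has context $\kappa_{i+1}$, and the last active site in $[m+1-G,m]$ exists, has context $\kappa_i$ and has sign $-$.

Since $m=n+G$, all of these conditions are determined by $y$.

Take a sequence that witnesses the edge $\kappa_1\to\kappa_2$, and cut it just after the active site with context $\kappa_1$. Form a second sequence by reversing the sign of its last outcome. Let $y$ and $z$ be the states, of a common type, given by the last $m$ outcomes of these sequences. Extend both sequences by applying the same commands.

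We claim that the two sequences always have the same orbits and differ only at active sites. This holds initially. While it holds, their active sites agree, and by (C1) so do their contexts. The next outcomes lie in the same orbit, and they differ exactly when the command is signed and the values of $f$ differ.

The values of $f$ differ exactly when, for some $i<L$, the new site has context $\kappa_{i+1}$ and the previous active site is within distance $G$, has context $\kappa_i$ and carries a difference. In that case a signed command makes the new site active, by (C2). This proves the claim.

Since the $\kappa_i$ are distinct, the same argument shows that the successive sites at which the sequences differ have contexts $\kappa_1,\kappa_2,\dots$, in that order. The values of $g$ differ exactly when the last site carries a difference and has context $\kappa_L$. So at least $L-1$ commands are needed to separate $y$ and $z$.

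It remains to show that they can be separated. At every state, commands correspond bijectively to outcomes, so we may prescribe the outcomes of the first sequence. Let the edge $\kappa_i\to\kappa_{i+1}$ be witnessed by consecutive active sites $p<\tilde p$ of a sequence $X$. From a site with context $\kappa_i$, prescribe the outcomes $X_p,\dots,X_{\tilde p-1}$. For $i=1$, the first of these is already in place.

By (C2) and (C3), the first of these sites is active, the others are not, and the following site has context $\kappa_{i+1}$. Do this for $i=1,\dots,L-1$, and finish with a signed outcome. The difference is passed along the whole path, so the final values of $g$ differ.

Therefore $H\ge L$, and

$$
\log_qL\ge m-r-\rho-\theta k-O(\log m)\ge m-2\sqrt{\theta m}-O(\rho).
$$

This completes the proof. ∎

## Appendix D. Proof of Theorem 3

*If $\mathcal T$ is rigid, then (2) holds and the $N$T-DCEG can be constructed in time linear in the size of $\mathcal{ST}_{N-1}$.*

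Equation (2) was proved in Appendix A. For the construction we use the linear-time solution of the common subexpression problem [20]; see also [21]. Its input is an acyclic directed graph with ordered out-edges and consecutively numbered vertex labels. In time linear in the size of the graph, it groups together the vertices that unfold into identical labelled ordered trees.

Order the edges of every floret by colour, using one radix sort. Build an acyclic graph from the following four parts, using separate labels for each part.

1. For each state $y$, take a copy of $\gamma(y)$. Label its situations by stage and its leaves as terminating or continuing. Call its root $P(y)$.
2. For each word $v$ of length less than $m$, add a vertex $P(v)$. Its children are the vertices $P(va)$, in a fixed order of $\Sigma$. All these new vertices have the same label.
3. For each word $v$ of length at most $m$, add a vertex $Q(v)$. Its first child is $P(v)$. If $v$ has positive length, its second child is $Q(v')$. All these new vertices have the same label.
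4. Take a copy of $\mathcal{ST}_m$, with situations labelled by stage and time-slice and terminating leaves marked. In time-slice $m$, replace the continuing leaf reached from state $y$ by outcome $a$ with the vertex $Q(y'a)$.

The number of words of length at most $m$ is less than twice the number of states. So this graph has size $O(|\mathcal{ST}_m|)$, and it can be built in that time by indexing words in base $q$.

For words $v$ and $w$ of equal length, $P(v)$ and $P(w)$ unfold identically exactly when $\beta(v)=\beta(w)$. By (2), for states $y$ and $z$, the vertices $Q(y)$ and $Q(z)$ unfold identically exactly when $y$ and $z$ have isomorphic infinite futures. Hence two situations in the fourth part unfold identically exactly when they lie in the same time-slice and the same position. One application of the cited algorithm finds all of these classes.

By time-homogeneity, every later situation is in the same position as a situation of time-slice $m$. So these classes, together with the sinks, are the vertices of $\mathbb C$. Its edges are read from one representative of each class. An edge that ends at $Q(y)$ is directed to the class of the situation that begins time-slice $m$ in state $y$. This last pass also takes linear time. ∎
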